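# Cross-sampled conditional gradient: traffic equilibria for dense demand in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sparse road graph with many origins, known methods for traffic equilibrium take quadratic time, even if they sample the origins. We show that this can be avoided when the correspondence matrix is dense, that is, entrywise at most $\kappa$ times a known product matrix with the same total. We allow any directed graph with $m$ links and any nondecreasing link costs, including hard capacities. Every trip has an outside option of cost $\Lambda$. For fixed $\varepsilon$, a randomized method minimizes the Beckmann potential to within $\varepsilon\Lambda$ per trip in time $\kappa^{2/3}m^{5/3+o(1)}$. It returns link loads and a rule for drawing routes. For standard BPR or hard-capacity costs, with mean optimal link flow at most a constant times the smallest capacity, the time falls to $\tilde O(\sqrt\kappa\,m^{3/2})$. The number of graph searches is then optimal up to logarithmic factors, among methods that see the graph only through searches.

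**Keywords:** Traffic equilibrium · Conditional gradient · Multicommodity flow · Sampling

## 1 Introduction

Most of the work in computing a traffic equilibrium goes into shortest paths. A Frank–Wolfe iteration runs Dijkstra's algorithm from every origin. The Stochastic Correspondences Frank–Wolfe method [1] runs it from a random subset of origins. It follows an idea of [10] and is a block-coordinate method in the sense of [18]. Its iterations are cheaper, but every origin must still be visited. On a sparse graph with $m$ links and $\Theta(m)$ origins, the total time remains at least quadratic.

The best published bounds for directed multicommodity flow meet the same barrier. At fixed accuracy they are $\tilde O(m^2)$ [16], $\tilde O(mn)$ for $n$ nodes [19], and $km^{1+o(1)}$ for $k$ commodities [5, 17]. Faster algorithms that lose a constant factor exist for undirected graphs [13]. We know of no published subquadratic bound with arbitrarily small error for general sparse directed graphs, even if all pairs have equal demand and the error is additive.

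This paper gives such a bound. Throughout, $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log m$. The results concern $\kappa$-dense demand, an outside option of cost $\Lambda$, and error $\varepsilon\Lambda$ per trip.

1. On every directed graph, with arbitrary nondecreasing costs, an approximate equilibrium is found in time $\tilde O(\kappa^{2/3}m^{5/3+o(1)})$ (Theorem 1). For fixed $\kappa,\varepsilon$ and $\Theta(m)$ origins, this is less than the Dijkstra runs of one Frank–Wolfe iteration.
2. If the mean link flow is comparable to the smallest capacity (Assumption 3), then $\tilde O(\sqrt{\kappa m})$ Dijkstra-like searches suffice (Theorem 2).
3. Methods that see the graph only through searches need $\Omega(\sqrt{\kappa m})$ of them. They need $\Omega(m)$ if they search only from origins (Theorem 3).

The earlier bounds give relative error for arbitrary demand, so they remain stronger in those two respects.

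The method samples destinations as well as origins. Combined suitably, $s$ searches of each kind have the variance of $s^2$ independent correspondences. This gain requires large batches, so the equilibrium must be assembled from few routings, each computable from either end of a trip. Constructing such routings in the presence of sampling noise is the main task.

Several ingredients are classical. The estimator is a randomized Boolean sum [12], and its variance follows from Hoeffding's decomposition [15]. Forward and backward searches were combined for betweenness centrality in [11]. Logit loading is due to [7] and, for walks, to [2]. Incremental loading at rising prices follows [8]. Path counting with a number of rounds governed by the hop count appears in [3, 6, 14]. Hitting long paths with random nodes comes from [21].

## 2 Problem statement

Let $(V,\mathcal E)$ be a directed graph with $m$ links and $n\le 2m$ nodes. A pair $w=(u,v)$ with $u\ne v$ has correspondence $d_w\ge0$, and $D=\sum_w d_w$. Link $e$ has travel time $\tau_e(z)$ at flow $z$.

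As in the excess-demand model [9], a trip may take an outside option of cost $\Lambda$. A *rule* assigns to each pair a probability distribution on its paths and the outside option. It induces link flows $f$ and an outside volume $r$. The problem is

$$\Psi(f)+\Lambda r\longrightarrow\min,\qquad \Psi(f)=\sum_{e\in\mathcal E}\int_0^{f_e}\tau_e(z)\,dz. \tag{Primal}$$

Let $\Phi^*$ be the minimum, attained at $(f^*,r^*)$.

**Definition.** An *$\varepsilon$-solution with resolution $c$* is a rule together with an explicit vector $y\in\mathbb R^{\mathcal E}$ such that, for some $\bar f\ge f$,

$$\Psi(\bar f)+\Lambda r\le\Phi^*+\varepsilon\Lambda D,\qquad |y_e-\bar f_e|\le\varepsilon(\bar f_e+c)\quad\text{for all }e.$$

In particular, the rule itself is within $\varepsilon\Lambda D$ of optimal.

This covers the fixed-demand model of [1]. Suppose that the costs are finite and continuous, and that all trip times at the fixed-demand equilibrium $f^*$ are at most $\Lambda/2$. Then $\langle\tau(f^*),\bar f\rangle\ge\langle\tau(f^*),f^*\rangle-\Lambda r/2$, and hence

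$$\sum_e\int_{f_e^*}^{\bar f_e}\big(\tau_e(z)-\tau_e(f_e^*)\big)\,dz+\frac{\Lambda r}{2}\le\varepsilon\Lambda D.$$

So the loads are close to the equilibrium loads in Bregman distance, and at most $2\varepsilon D$ trips leave the network.

### 2.1 Frank–Wolfe

A Frank–Wolfe step replaces $f$ by $(1-\delta)f+\delta f'$, where $f'$ sends all demand along shortest paths. If $m$ parallel links must share the traffic, $\Omega(m)$ steps are needed, because each step finds one link.

We keep the form of the step but build $f'$ gradually while prices rise. Routes with few links are loaded by a logit model, which spreads over many links at once. Routes with many links pass through a few random hubs and are loaded by single-commodity flows.

## 3 Cross-sampled conditional gradient

**Assumption 1.** Each $\tau_e:[0,\infty)\to[0,\infty]$ is nondecreasing.

For example, $\tau_e$ may be the BPR function $\bar t_e(1+\rho(z/\mathrm{cap}_e)^{1/\mu})$. It may also be constant up to a capacity and infinite beyond it, as in the stable dynamics model [20].

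**Assumption 2.** We are given $D$, $\kappa$ and probability vectors $a,b$ on $V$ such that

$$d_{uv}\le\kappa D\,a_ub_v\quad\text{for all }u,v.$$

For example, product demand has $\kappa=1$. A gravity matrix satisfies the assumption if its deterrence factors differ by a ratio of at most $\kappa$. Uniform $a,b$ always allow $\kappa=n^2$, so we assume $\kappa\le n^2$.

**Assumption 3** (for Theorem 2 only). We are given $c_0>0$ and $\chi\ge1$ such that

$$\tau_e(z)\le(1+z/c_0)\,\tau_e(0)\ \text{ for all } e \text{ and } z\le c_0,\qquad \sum_e f_e^*\le\chi\,m\,c_0.$$

For example, $c_0$ can be the smallest capacity, both for stable dynamics and for BPR costs with $\rho,\mu\le1$.

We use exact real arithmetic. Exponentials, logarithms, random numbers, values $\tau_e(z)$ and entries $d_{uv}$ take unit time. A *search* is a run of Dijkstra's algorithm or of the procedure in Lemma 2. It takes time $O(m\log m)$.

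### 3.1 Parameters and prices

Rescale so that $\Lambda=D=1$, and let $\varepsilon\le1/4$. The method takes a resolution $c\in[\varepsilon/(2m),1]$, a hop parameter $H\ge1$ and a hub set $K\subseteq V$, which may be empty. Put $W=1/c$. With a small absolute constant $\delta_0$, define

$$p=\Big\lceil\frac{\ln(2n/\varepsilon)}{\ln(1+\varepsilon)}\Big\rceil,\quad \delta=\frac{\delta_0\varepsilon}{p^2},\quad \zeta=\frac{\delta c}{12\kappa n^2},\quad \theta=\ln\frac m\zeta+\frac{3\ln(6W)}{\delta},$$

$$\gamma=\frac{\delta}{H\theta},\quad \gamma'=\frac{\delta}{\ln(2n)},\quad S=\Big\lceil\frac1{\gamma'\delta}\Big\rceil,\quad T=\min\Big\{\Big\lceil\frac1{\gamma\delta}\Big\rceil,\lfloor W\rfloor+1\Big\}.$$

Let $R$ be the least integer with $(1-\delta)^R\le\delta$. Let $L$ be the least odd integer with $2^L\ge200mRST$. Then $R,S,L=\tilde O(1)$ and $T=\tilde O(\min\{H,W\})$.

There are $R$ *phases*, each of weight $\delta$. A phase has $S$ *stages* of weight $\eta'=\delta/S$. A stage has $T$ *rounds* of weight $\eta=\eta'/T$.

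Write $\langle z\rangle=\max\{z,c\}$ and $z_j=c(1+\varepsilon)^j$. Define smoothed costs by

$$\tau^\flat_e(z)=\min\{2,\tau_e(\max\{z,2c\})\},\qquad \tilde\tau_e(z)=\max_{j\ge0:\ z_j\le10}\tau_e^\flat(z_{j+2})\min\{1,(\langle z\rangle/z_j)^p\}.$$

Let $\Psi^\flat$ and $\tilde\Psi$ be their potentials. The method maintains estimated loads $y$. The current *prices* are $t=\tilde\tau(y)$.

Let $\operatorname{dist}^1_t=\min\{1,\operatorname{dist}_t\}$. For $w=(u,v)$ and $h\in K$ put

$$\ell_h(w;t)=\operatorname{dist}_t^1(u,h)+\operatorname{dist}_t^1(h,v),\qquad \mu_w(t)=\min\Big\{\operatorname{dist}^1_{t+\delta/H}(u,v),\ \min_{h\in K}\ell_h(w;t)\Big\}.$$

Here $t+\delta/H$ adds $\delta/H$ to the price of every link.

A pair is *short* during a stage if the first term attains this minimum at the stage's initial prices. Otherwise it is *long*. Three Dijkstra runs classify all pairs with a given origin, or all pairs with a given destination. One of these runs starts from all hubs at once, with suitable offsets.

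### 3.2 Short pairs

Each link has a counter $k_e$ and a weight

$$A_e=\frac\zeta m\,2^{-k_e}\exp(-t_e/\gamma)\ \text{ if }t_e\le1,\qquad A_e=0\ \text{ otherwise}.$$

The weight of a walk is the product of its link weights. The outside option has weight $\exp(-1/\gamma)$. Let $Z_w$ be the total weight of all walks of $w$ and the outside option. The *logit law* chooses among them in proportion to weight.

Let $X_e^w$ be the probability that the choice contains $e$. We must estimate

$$F=\sum_{w\text{ short}}d_wX^w.$$

Put $s=\max\{1,8\sqrt{\kappa\eta W/\delta^3}\}$. Independently select each origin $u$ with probability $\alpha_u=\min\{1,sa_u\}$ and each destination $v$ with probability $\beta_v=\min\{1,sb_v\}$. Let $\xi_u=1/\alpha_u$ and $\xi'_v=1/\beta_v$ for selected nodes, and let both be zero otherwise. The *cross estimate* is

$$\hat F=\sum_{(u,v)\text{ short}}d_{uv}\,\xi_u(1-\xi'_v)X^{uv}+\sum_{(u,v)\text{ short}}d_{uv}\,\xi'_vX^{uv}. \tag{1}$$

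The first sum is evaluated by searches from the selected origins. The second is evaluated by backward searches from the selected destinations.

### 3.3 Long pairs

A long pair $w$ chooses hub $h$ with probability $\pi_h(w)\propto\exp(-\ell_h(w;t)/\gamma')$, at the stage's initial prices. The demand on the inbound leg from $u$ to $h$ is

$$q_{uh}=\sum_{v:\ (u,v)\text{ long}}d_{uv}\,\pi_h(u,v).$$

Its estimate $\hat q$ is the average of $s'=\lceil\kappa|K|(100RS/\delta)^2\rceil$ samples. One sample draws $v\sim b$ and independent standard Gumbel variables $G_h$. For each $u$ with $(u,v)$ long, it assigns $d_{uv}/b_v$ to the hub minimizing $\ell_h((u,v);t)-\gamma'G_h$. This hub has law $\pi(u,v)$.

A sample needs $O(1)$ Dijkstra runs. Indeed, with offsets $o_h=\operatorname{dist}^1_t(h,v)-\gamma'G_h$, the minimum equals the smaller of $\min_h(\operatorname{dist}_t(u,h)+o_h)$ and $1+\min_ho_h$.

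The *inbound leg problem* for $h$ is a minimum-cost flow problem with sink $h$. Put $\omega=\delta^2c/(2Sn^2)$.

- Node $u$ has supply $\eta'\hat q_{uh}$, rounded up to a multiple of $\omega$. It also has an uncapacitated *outside arc* to $h$ of cost 1.
- Let $g_0=0$, and let $g_{j+1}-g_j$ be the largest multiple of $\omega$ not exceeding $\delta(g_j+c)$. Continue until $g_j\ge1$.
- Link $e$ becomes a set of parallel arcs. Arc $j$ has capacity $g_{j+1}-g_j$. Its cost is $\tilde\tau_e(y_e+g_j)$, rounded up to a positive multiple of $1/\lceil n/\delta\rceil$.

Outbound legs are treated in the same way in the reversed graph.

By [4], an exact minimum-cost flow on $M$ arcs, with integer supplies and capacities at most $U$ and integer costs at most $C$, can be found in time $M^{1+o(1)}\log U\log C$. So one leg problem takes time $\tilde O(m^{1+o(1)})$.

### 3.4 The method

**Algorithm 1** Cross-sampled conditional gradient

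```
y := 0;  accumulators x̂[1], …, x̂[L] := 0
for phase i = 1, …, R:
    multiply y and all x̂[l] by 1 − δ;  set all k_e := 0
    for stage = 1, …, S:
        fix the short and long pairs and π at the prices τ̃(y)
        if K is nonempty, estimate the inbound and outbound leg demands
        for each hub and each direction in turn:
            solve the leg problem at the current y
            add its link flow to y and to all x̂[l]
        for round = 1, …, T:
            compute A from y and k;  B_e := δ(y_e + c)/η
            draw independent cross estimates F̂[1], …, F̂[2L]
            for each link e:
                if median(F̂_e[1], …, F̂_e[L]) ≥ 2B_e:
                    mark e;  k_e := k_e + 1;  add ηB_e to each x̂_e[l]
                else:
                    add ηF̂_e[L + l] to x̂_e[l] for each l
                y_e := max{y_e, median(x̂_e[1], …, x̂_e[L])}
return y and the stored prices, weights, marks, leg estimates and leg flows
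```

A mark applies to one round only.

To draw a route for $w$, the returned rule picks phase $i$ with probability $\delta(1-\delta)^{R-i}$ and then a uniform stage. With the remaining probability $(1-\delta)^R$ it takes the outside option.

- If $w$ is short, it picks a uniform round and draws from the conditioned logit law of Lemma 2. It discards the result with probability $2\zeta$. It also discards any path that contains a marked link.
- If $w$ is long, it draws a hub and asks for admission to both legs. An admitted trip follows each leg flow, choosing links in proportion to their flow (backwards for the outbound leg). Loops are erased.

Discarded or refused trips take the outside option.

Admission on an inbound leg has probability $\min\{1,\sigma_{uh}/(\eta'q_{uh})\}$, where $\sigma_{uh}$ is the supply of $u$ sent through links. Outbound legs are symmetric. The values $q_{uh}$ for one $u$ can be computed on demand with $O(|K|)$ searches. So a route is drawn in time $\tilde O(m(1+|K|))$.

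## 4 Method convergence

All constants in $O(\cdot)$ are absolute.

**Lemma 1.** *Each $\tilde\tau_e$ is continuous and nondecreasing, and:*

1. *$\tilde\tau_e(z')\le(\langle z'\rangle/\langle z\rangle)^p\,\tilde\tau_e(z)$ for $z'\ge z$;*
2. *$\tilde\tau_e(z)\ge\tau^\flat_e((1+\varepsilon)\langle z\rangle)$ for $z\le10$;*
3. *$\tilde\tau_e(z)\le\tau_e^\flat((1+\varepsilon)^3z)+\varepsilon/n$.*

*Proof.* Continuity, monotonicity and item 1 hold for each term of the maximum. For item 2, take the largest $j$ with $z_j\le\langle z\rangle$.

For item 3, terms with $z_j\ge(1+\varepsilon)\langle z\rangle$ are at most $2(1+\varepsilon)^{-p}\le\varepsilon/n$. The other terms are at most $\tau^\flat_e((1+\varepsilon)^3\langle z\rangle)$. This equals $\tau_e^\flat((1+\varepsilon)^3z)$, because $(1+\varepsilon)^3\le2$ and $\tau_e^\flat$ is constant on $[0,2c]$. □

By item 1, changing a load $z$ by $O(\delta)(z+c)$ changes its price by a factor $1+O(p\delta)$. We use this repeatedly.

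**Lemma 2.** *Fix an origin $u$. For each $v$ there is an event of logit probability at least $1-2\zeta$ with the following properties. Let $\tilde X^{uv}$ be the link probabilities conditioned on it, so that $\|\tilde X^{uv}-X^{uv}\|_\infty\le2\zeta$. In time $O(m\log m)$ one can compute $\sum_v\lambda_v\tilde X^{uv}$ for any real $\lambda_v$, or sample the conditioned law for one $v$. The same holds for a fixed destination.*

*Proof.* Start with label $\varphi(u)=1$ and all other labels zero. Repeatedly scan the unscanned node $i$ with the largest positive label. For each link $e=(i,j)$ with $j$ still unscanned, add $\varphi(i)A_e$ to $\varphi(j)$.

Call a link *forward* if its tail is scanned before its head. The final $\varphi(j)$ is the weight of all walks from $u$ to $j$ that use only forward links. These walks are simple paths. The event is that the choice is such a path or the outside option.

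Scanning $i$ multiplies the largest unscanned label by at most $1+\sum_{e\text{ leaving }i}A_e$. Since $\sum_eA_e\le\zeta$, we have $\varphi(i)\le2\varphi(j)$ whenever $i$ is scanned no earlier than $j$.

Let $Q(j)$ be the weight of all walks from $j$ to $v$, including the empty walk if $j=v$. Splitting at the first visit to $j$ gives $\varphi(j)Q(j)\le Q(u)$. Now split each excluded walk at its first non-forward link. The excluded walks have total weight at most

$$\sum_{e=(i,j)\text{ non-forward}}\varphi(i)A_eQ(j)\le2\sum_{e=(i,j)}A_e\,\varphi(j)Q(j)\le2\zeta\,Q(u).$$

This proves the probability bound.

In reverse scan order, compute

$$\varphi'(j)=\frac{\lambda_j}{\exp(-1/\gamma)+\varphi(j)}+\sum_{e=(j,j')\text{ forward}}A_e\varphi'(j').$$

The required sum is $\varphi(i)A_e\varphi'(j)$ on a forward link $e=(i,j)$, and zero elsewhere. A path is sampled backwards from $v$, choosing forward links in proportion to $\varphi(i)A_e$. For a fixed destination, reverse the graph. □

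**Lemma 3.** *The estimate (1) satisfies $\mathbb E\hat F_e=F_e$ and $\operatorname{Var}\hat F_e\le\nu F_e$, where $\nu=\kappa/s^2\le\delta^3c/(64\eta)$. It is computed to within $\delta c/2$ in each coordinate by an expected $O(s)$ searches.*

*Proof.* We have

$$F_e-\hat F_e=\sum_{(u,v)\text{ short}}d_{uv}X_e^{uv}(1-\xi_u)(1-\xi_v').$$

The products $(1-\xi_u)(1-\xi'_v)$ have mean zero. Distinct products are uncorrelated, even if they share an origin or a destination. Their variances are

$$(\alpha_u^{-1}-1)(\beta_v^{-1}-1)\le\frac1{s^2a_ub_v}.$$

Assumption 2 and $X_e^{uv}\le1$ give the variance bound.

Since $\alpha_u\ge a_u$ and $\beta_v\ge b_v$, the absolute values of the coefficients in (1) sum to at most $3\kappa n^2$. So Lemma 2 introduces an error of at most $6\kappa n^2\zeta=\delta c/2$. □

For the analysis we introduce the *charged loads* $x$. They are updated like the accumulators, except that an unmarked link receives the exact amount $\eta F_e$. An extra coordinate $x_0$ collects the outside volume of each stage. It is also multiplied by $1-\delta$ at the start of each phase.

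The extra discarding ensures that the rule uses each path with at most its logit probability. Admitted long trips use at most the leg flows. Hence, at termination,

$$f_e\le x_e,\qquad r\le x_0+\delta. \tag{2}$$

**Lemma 4.** *With probability at least $0.97$, the following hold throughout the run.*

- *(a) Marked links have $F_e\ge B_e$. Unmarked links have $F_e\le4B_e$.*
- *(b) $|y_e-x_e|\le2\delta(x_e+c)$ after every round, leg problem and rescaling.*
- *(c) In each stage and direction, the rounded supplies differ from $\eta'q$ by at most $2\delta\eta'$ in $\ell_1$.*

*Proof.* (a) We have $\nu\le B_e/64$, and the computational error is at most $B_e/2$. If $F_e<B_e$, an estimate on the wrong side of $2B_e$ requires a deviation of at least $B_e/2$. If $F_e>4B_e$, it requires a deviation of at least $3F_e/8$.

By Chebyshev's inequality, either event has probability at most $1/16$. The median is therefore wrong with probability at most $2^L16^{-L/2}=2^{-L}$. Over all links and rounds this totals at most $1/200$.

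(b) Fix $e$. Let $M_l$ be accumulator $l$ minus $x_e$, with the computational errors of Lemma 3 removed. During phase $i$ put

$$N_l=(1-\delta)^{i-1}\left[\frac{M_l^2}{(x_e+c)^2}+\frac{\eta\nu}{x_e+c}\right].$$

Leg flows and marks increase $x_e$ and leave $M_l$ unchanged, so they do not increase $N_l$. Rescaling multiplies the bracket by at most $1/(1-\delta)$, so it does not increase $N_l$ either.

In a round where $e$ is unmarked, condition on the past and on the first $L$ estimates. Then $x_e$ increases by $\Delta=\eta F_e$, while $M_l$ receives a centered increment of variance at most $\eta\nu\Delta$. Since

$$\frac{\Delta}{(x_e+\Delta+c)^2}\le\frac1{x_e+c}-\frac1{x_e+\Delta+c},$$

each $N_l$ is a nonnegative supermartingale. It starts at a value of at most $\delta^3/64$. The increments for different $l$ are conditionally independent, so every product of distinct $N_l$ is also a supermartingale.

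If $|M_l|>\delta(x_e+c)$, then $N_l>\delta^3$. Apply the maximal inequality to the product over each set of $\lceil L/2\rceil$ indices. The probability that a majority of indices ever fail simultaneously is at most $2^L64^{-L/2}=4^{-L}$. Over all links this totals at most $1/200$.

The discounted weights of all rounds sum to at most 1, so computational errors contribute at most $\delta c$. Thus the median accumulator is always within $2\delta(x_e+c)$ of $x_e$. Taking the maximum with the old $y_e$ preserves this bound, because $x_e$ does not decrease in a round. Rescaling and adding a leg flow also preserve it.

(c) The estimate $\hat q_{uh}$ is unbiased. By Assumption 2, its variance is at most $\kappa a_uq_{uh}/s'$. The Cauchy–Schwarz inequality gives

$$\mathbb E\|\hat q-q\|_1\le\sum_{u,h}\sqrt{\kappa a_uq_{uh}/s'}\le\sqrt{\kappa|K|/s'}\le\frac{\delta}{100RS}.$$

By Markov's inequality, all $2RS$ estimates have error at most $\delta$, except with probability $1/50$. Rounding the supplies adds at most $n^2\omega\le\delta\eta'$. □

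From now on we work on the event of Lemma 4. By (a), the increment of $x_e$ in a round satisfies

$$0\le\Delta_e\le\min\{\eta F_e,\ 4\delta(y_e+c)\}. \tag{3}$$

Leg flows are acyclic, because their arc costs are positive. By (c) and (3), a stage adds at most $5\eta'$ to a link. Hence $x_e\le5$ and $y_e\le6$ at all times.

Each mark multiplies $x_e+c$ by at least $1+\delta/2$. Thus $k_e\le3\ln(6W)/\delta$, and the choice of $\theta$ and $\gamma$ gives

$$A_e\ge\exp\big(-(t_e+\delta/H)/\gamma\big)\quad\text{whenever }t_e\le1. \tag{4}$$

**Lemma 5.** *Suppose an inbound leg problem has supplies $\lambda_u$, optimal link flow $g$ and total flow $r'$ on outside arcs. Then*

$$\tilde\Psi(x+g)-\tilde\Psi(x)+r'\le\sum_u\lambda_u\Big(\operatorname{dist}^1_{\tilde\tau(y+g)}(u,h)+O(p\delta)\Big).$$

*The symmetric bound holds for outbound legs.*

*Proof.* We may assume that the parallel arcs of each link are filled in order. The total supply is less than 1, so each link has an unsaturated arc. The first such arc costs at most $\tilde\tau_e(y_e+g_e)+\delta/n$.

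A small amount of flow on any used path from $u$ can be moved to the outside arc, or to any path of unsaturated arcs. By optimality, each used path from $u$ costs at most $\operatorname{dist}^1_{\tilde\tau(y+g)}(u,h)+\delta$.

For $z\in[g_j,g_{j+1}]$, Lemma 4(b) gives $|x_e+z-(y_e+g_j)|=O(\delta)(y_e+g_j+c)$. So $\tilde\tau_e(x_e+z)$ is at most $1+O(p\delta)$ times the cost of arc $j$. Integrate over $z$ and sum over the links. □

Put $\tilde\Phi(x)=\tilde\Psi(x)+x_0$. Let $x^i$ be the charged vector at the end of phase $i$, with $x^0=0$. The next lemma shows that a phase acts like a linear minimization oracle at its own final prices.

**Lemma 6.** *In every phase,*

$$\tilde\Phi(x^i)-\tilde\Phi((1-\delta)x^{i-1})\le\delta\Big(\sum_wd_w\,\mu_w(\tilde\tau(x^i))+O(p\delta)\Big).$$

*Proof.* Within a phase, prices and counters do not decrease.

*Short pairs.* Put $\rho_w=-\gamma\ln Z_w$. The weight of a choice is $\exp(-\text{cost}/\gamma)$ times a prefactor. The prefactors sum to at most $1+\sum_{j\ge1}\zeta^j\le2$. Therefore $-\gamma\ln2\le\rho_w\le1$.

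The cost of a choice equals $\rho_w+\gamma\ln(\text{prefactor}/\text{probability})$. By Jensen's inequality, the expected cost is at most $\rho_w+\gamma\ln2$.

Let $\vartheta_w$ be the logit probability of meeting a link marked in the current round. The rule's outside probability exceeds the logit one by at most $\vartheta_w+4\zeta$. By (3) and Lemma 4(b), the round increases $\tilde\Psi$ by at most $(1+O(p\delta))\eta\langle\tilde\tau(y),F\rangle$. So it increases $\tilde\Phi$ by at most

$$\eta\sum_{w\text{ short}}d_w\big(\rho_w+\vartheta_w+O(p\delta)\big). \tag{5}$$

By (4), a short pair has $\rho_w\le\mu_w(t)$ at the start of the stage. The value $\rho_w$ does not decrease, and it grows by at most 2 over the phase. Replacing it in (5) by its value at the start of each stage therefore costs at most $2\eta'=O(\delta^2)$ over the phase.

Marks halve link weights, so a round multiplies $Z_w$ by at most $1-\vartheta_w/2$. The range of $\ln Z_w$ has length at most $2/\gamma$. Thus $\sum\vartheta_w\le4/\gamma$ over the phase. If $T\ge1/(\gamma\delta)$, these terms contribute at most $4\eta/\gamma=O(\delta^2)$. Otherwise $T>W$, so $B_e\ge cT>1\ge F_e$, and no link is ever marked.

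*Long pairs.* Let $t$ and $t^+$ be the prices at the start and end of a stage. The volume refused on a leg is at most its flow on the outside arc plus the error in its supply. By Lemma 5, Lemma 4(c) and monotonicity of prices, the leg problems of the stage increase $\tilde\Phi$ by at most

$$\eta'\sum_{w\text{ long}}d_w\sum_h\pi_h(w)\,\ell_h(w;t^+)+O(p\delta)\eta'. \tag{6}$$

At the initial prices, the Jensen argument above gives

$$\sum_h\pi_h(w)\,\ell_h(w;t)\le\min_h\ell_h(w;t)+\gamma'\ln|K|\le\mu_w(t)+\delta.$$

Let $\Delta_h=\ell_h(w;t^+)-\ell_h(w;t)\in[0,2]$, and let $Y_w=\sum_h\exp(-\ell_h/\gamma')$. By convexity, $\exp(-\Delta_h/\gamma')\le1-\Delta_h/3$. So a stage multiplies $Y_w$ by at most $1-\frac13\sum_h\pi_h\Delta_h$.

The range of $\ln Y_w$ has length at most $2/\gamma'$. Thus the quantities $\sum_h\pi_h\Delta_h$ sum to at most $6/\gamma'$ over the phase. They contribute at most $6\eta'/\gamma'=O(\delta^2)$ to the sum of (6).

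*Summation.* Adding (5) and (6) over the phase gives the claim with the final prices $\tilde\tau(y)$ in place of $\tilde\tau(x^i)$. These prices differ by a factor $1+O(p\delta)$. Since $\mu_w\le1$ and $\mu_w(\lambda t)\le\lambda\mu_w(t)$ for $\lambda\ge1$, the difference is absorbed in $O(p\delta)$. □

**Lemma 7.** *Suppose that*

$$\Psi^\flat(f^*)\le\Psi(f^*)+2\varepsilon, \tag{7}$$

$$\sum_wd_w\,\mu_w(t)\le\langle t,f^*\rangle+r^*+2\delta\quad\text{for all }t\ge0. \tag{8}$$

*Then Algorithm 1 returns an $O(\varepsilon)$-solution with resolution $c$, with probability at least $0.97$. It solves $\tilde O(|K|)$ leg problems, and its expected number of searches is*

$$\tilde O\Big(\sqrt{\kappa W\min\{H,W\}}+\kappa|K|\Big). \tag{9}$$

*Proof.* Let $\lambda=(1+\varepsilon)^{-3}$. Define $x^\circ$ to have link coordinates $\lambda f^*$ and outside coordinate $\lambda r^*+1-\lambda$. Since $\sum_ef_e^*\le n$, Lemma 1(3) and (7) give

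$$\tilde\Phi(x^\circ)\le\Phi^*+6\varepsilon\le3.$$

Take a convex combination of (8) and the bound $\sum_wd_w\mu_w\le1$. This gives

$$\sum_wd_w\,\mu_w(\tilde\tau(x^i))\le\langle\nabla\tilde\Phi(x^i),x^\circ\rangle+2\delta.$$

Put $\psi_i=\tilde\Phi((1-\delta)x^i)$ and $\Gamma_i=\langle\nabla\tilde\Phi(x^i),x^i\rangle$. By Lemma 6 and convexity,

$$\tilde\Phi(x^i)\le\psi_{i-1}+\delta\big(\tilde\Phi(x^\circ)-\tilde\Phi(x^i)+\Gamma_i+O(p\delta)\big).$$

Lemma 1(1) gives $\nabla\tilde\Phi(zx)\ge z^p\nabla\tilde\Phi(x)$ for $z\in[0,1]$. Consequently,

$$\Gamma_i\le(p+1)\tilde\Phi(x^i),\qquad \psi_i\le\tilde\Phi(x^i)-\delta(1-p\delta)\Gamma_i.$$

Combining these inequalities with $\psi_i\le\tilde\Phi(x^i)$, we obtain

$$\psi_i\le\psi_{i-1}+\delta\big(\tilde\Phi(x^\circ)+O(p\delta)\big)-\delta(1-2p^2\delta)\psi_i.$$

Induction from $\psi_0=0$ yields $\psi_i\le(\tilde\Phi(x^\circ)+O(p\delta))/(1-2p^2\delta)$. Hence

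$$\tilde\Phi(x^R)\le(1-\delta)^{-p-1}\psi_R\le\Phi^*+O(\varepsilon). \tag{10}$$

We now return to the original costs. We claim that $\tau_e(x_e)\le1$ whenever $x_e>0$.

A round increases $x_e$ only if $F_e>0$, which requires $\tilde\tau_e(z)\le1$ at $z=y_e$. A leg problem uses only arcs of cost at most 1, so the same holds at $z=y_e+g_j$ for the last arc used. In both cases $z\le10$, and the new load is at most $z+O(\delta)(z+c)\le(1+\varepsilon)\langle z\rangle$. Lemma 1(2) proves the claim.

It follows that $\tau_e\le\tau_e^\flat\le\tilde\tau_e$ on $(0,x_e^R]$. So $\Psi(x^R)\le\tilde\Psi(x^R)$. By (2), (10) and Lemma 4(b), the link part of $x^R$ serves as $\bar f$.

The rounds use an expected $O(RSTLs)=\tilde O(T+\sqrt{\kappa WT})$ searches. The leg estimates use $O(RSs')=\tilde O(\kappa|K|)$ searches. This proves (9). The other work is $\tilde O(m)$ per round or leg problem. □

**Theorem 1.** *Under Assumptions 1 and 2, an $\varepsilon$-solution with resolution $D/m$ can be computed, with probability at least $9/10$, in time*

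$$\tilde O\big(\kappa^{2/3}m^{5/3+o(1)}\big).$$

*Proof.* Take $c=\varepsilon/(2m)$. The function $\tau_e^\flat$ can exceed $\tau_e$ only on $[0,2c]$, and by at most 2. This gives (7).

Take $H=(\kappa m)^{1/3}$. Form $K$ from $\lceil(n/H)\ln(100/\delta)\rceil$ independent uniform nodes. Fix the paths of an optimal rule in advance. A path with more than $H$ links misses $K$ with probability at most $\delta/100$. So, with probability at least $0.99$, such missed paths carry volume at most $\delta$.

Let $t\ge0$ be arbitrary, and let $P$ be a path of $w$ with cost $t(P)$. If $P$ has at most $H$ links, then $\mu_w(t)\le t(P)+\delta$. If $P$ meets $K$, then $\mu_w(t)\le t(P)$. In all cases $\mu_w(t)\le1$. Averaging over the optimal rule gives (8) for all $t$ simultaneously.

Both terms in (9) are $\tilde O((\kappa m)^{2/3})$. Each search or leg problem takes time $\tilde O(m^{1+o(1)})$. Stop the run if it exceeds 100 times the bound on its expected time. The total failure probability is at most $0.05$. Finally, replace $\varepsilon$ by a small constant multiple of itself. □

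For example, let every link cost zero up to its capacity and infinity beyond it. Theorem 1 then gives a capacity-feasible multicommodity flow, with pair demands capped by $d$, whose value is within $\varepsilon D$ of the maximum.

**Theorem 2.** *Under Assumptions 1–3, an $\varepsilon$-solution with resolution $c_0+D/m$ can be computed, with probability at least $9/10$, by $\tilde O(\sqrt{\kappa\chi m})$ searches and no minimum-cost flows. The time is*

$$\tilde O\big(\sqrt{\kappa\chi}\,m^{3/2}\big).$$

*Proof.* In normalized units, take

$$K=\varnothing,\qquad H=\max\{1,\chi mc_0\},\qquad c=\min\Big\{1,\frac\varepsilon2\max\{c_0,1/m\}\Big\}.$$

If $2c\le\varepsilon/m$, then (7) holds as before. Otherwise $2c\le\varepsilon c_0$, so $\tau^\flat_e\le(1+\varepsilon)\tau_e$. Then (7) follows from $\Psi(f^*)\le1$.

Averaging $\mu_w(t)\le t(P)+\delta|P|/H$ over the optimal rule gives (8), because $\sum_ef^*_e\le H$.

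Either $W=1$ or $HW\le2\chi m/\varepsilon$. So (9) is $\tilde O(\sqrt{\kappa\chi m})$. Conclude as in Theorem 1. □

## 5 Lower bounds

Call a method *search-based* if it knows the demand and the names and cost functions of the links, but learns the links' endpoints only through searches. A search from an origin reveals the whole subgraph reachable from it. A search from a destination reveals the whole subgraph that can reach it. The method of Theorem 2 is search-based.

**Theorem 3.** *Let $\varepsilon=1/100$. For all integers $\kappa,k\ge1$ there is a family of unit-capacity instances with $m=2\kappa k^2$ links, satisfying Assumptions 1–3 with $c_0=\chi=1$, on which every search-based method with the guarantee of Theorem 2 needs $\Omega(\sqrt{\kappa m})$ searches in the worst case. A method that searches only from origins needs $\Omega(m)$ searches on another such family, with $\kappa=1$.*

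*Proof.* Take $\kappa$ disjoint groups, each with $k$ origins and $k$ destinations. Give demand 1 to each of the $N=\kappa k^2$ pairs within groups.

Each pair has two named links, of capacity 1 and time $\Lambda/2$. A fair coin decides which of them joins the pair. The other is isolated from the rest of the graph. Then $\Phi^*=\Lambda N/2$, and an $\varepsilon$-solution satisfies

$$\sum_w\big(1-\bar f_{\text{joining}(w)}+\bar f_{\text{isolated}(w)}\big)\le2\varepsilon N.$$

All terms are nonnegative, so at most $4\varepsilon N$ of them exceed $1/2$. Since $|y_e-\bar f_e|\le3\varepsilon$, comparing the two entries of $y$ recovers all but $N/25$ of the coins.

One search reveals $k$ coins. After at most $\kappa k/4$ searches, at least $3N/4$ coins remain independent of everything the method has seen. By symmetry, it makes at most $N/25$ errors with probability at most $1/2$.

For the second claim, use the same links with $N$ origins and one destination. A search from an origin then reveals only one coin. □

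Some relaxation such as the outside option is also necessary. Without it, deciding feasibility for $\kappa=1$ contains the Orthogonal Vectors problem. In the standard reduction, origins and destinations are binary vectors, joined through the coordinates at which they equal 1. A pair has no route exactly when its vectors are orthogonal. Under the strong exponential time hypothesis, this rules out time $O(m^{2-\alpha})$ for every fixed $\alpha>0$ [22].

## 6 Conclusion

For dense demand and fixed additive accuracy, a traffic equilibrium on any directed graph can be approximated in subquadratic time. On large sparse graphs with many origins, most origins are never the source of a search. Sampling origins alone cannot achieve this in the search model.

The results are asymptotic. The hidden powers of $1/\varepsilon$ and $\log m$ are large, and the method has not been tested numerically. It remains open whether the exponent $3/2$ can be reached without Assumption 3.
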